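\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Bel}{Bel}
\DeclareMathOperator{\Cn}{Cn}
\DeclareMathOperator{\lex}{lex}
\newcommand{\M}[1]{\llbracket #1\rrbracket}
\newcommand{\divL}{\div_{\mathrm{L}}}
\newcommand{\Vac}{\textup{(IC$_{\mathrm{vac}}$)}}
\newcommand{\Sec}{\textup{(IC$_{\mathrm{sec}}$)}}
\newcommand{\Stab}{\textup{(IC$_{\mathrm{stab}}$)}}

\title{The Limits of the Conditional Perspective:\\
Postulates and Tight Lower Bounds for Lexicographic Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
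Natural, moderate and lexicographic contraction are three classical strategies for iterated belief contraction. Sauerwald, Kern-Isberner and Beierle characterized the first two by postulates on contractionals, the conditionals that belong to contraction. For the third, Ramachandran, Nayak and Orgun found no postulates of the usual kind and resorted to numerical ranks.

In this article, we determine what a characterization of lexicographic contraction by universally quantified postulates requires. We work in the Darwiche--Pearl framework over finite signatures, with consistent belief sets and syntax-independent operators. First, we give finitely many postulates on two-step contractions that characterize lexicographic contraction over every such signature. They leave the format of Sauerwald et al.\ in two ways: they bound a belief set from above by the consequences of a formula, and they compare two different first contractions. Second, we prove that both departures are necessary. Over $n\geq 3$ atoms, the least number of formula variables per postulate in a characterization is exactly three, and it becomes exactly $n$ if either departure is forbidden. Without the first departure, this bound holds for postulates about arbitrarily long sequences of contractions.
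\end{abstract}

\section{Introduction}

A principle of iterated belief change can be stated semantically, as a constraint on plausibility orders, or syntactically, as a postulate on the beliefs held after a sequence of changes. Darwiche and Pearl \cite{DP} connected these two forms for revision. Sauerwald, Kern-Isberner and Beierle \cite{SKB} did so for contraction, using the contractionals of Bochman \cite{Bochman}. Their postulates capture the semantic principles of Chopra et al.\ \cite{CGMW}, an independence condition, natural contraction and moderate contraction. All of these postulates have at most three formula variables, and all compare a state with the result of one contraction.

One classical strategy is mentioned in \cite[Section~9]{SKB} but not characterized there. \emph{Lexicographic contraction} \cite{NGOP,NGO} contracts by $\alpha$ by merging the $i$-th best models of $\alpha$ with the $i$-th best models of $\neg\alpha$, for every $i$. The difficulty goes back to Ramachandran, Nayak and Orgun \cite{RNO}. They obtained postulates ``of the standard variety'' for the other two strategies, but characterized this one by a ranking function.

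Booth and Chandler \cite{BC} later obtained lexicographic contraction by applying their Synchronous TeamQueue combinator to two lexicographic revisions. The syntactic form of their condition for that combinator uses revision and strong belief, so its premise quantifies over all formulas. Iterated contractions have also been encoded in modal preference logic, whose modalities refer to the order directly \cite{SMVM}. We know of no earlier characterization by finitely many ordinary postulates, and of no lower bound for one.

In this article, we provide both. By an ordinary postulate we mean a quantifier-free statement about belief sets that is required for every state and all formulas. This notion, and the method of proving lower bounds by indistinguishable operators, follow Tur\'an and Yaggie \cite{TY}, who treat one-step revision based on partial orders. Under the standing assumptions of Section~\ref{sec:contraction}, our contributions are:
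\begin{itemize}
\item A finite set of two-step postulates that characterizes lexicographic contraction among AGM contraction operators over every finite signature (Theorem~\ref{thm:char}).
\item A proof that postulates on contractionals need exactly $n$ variables over $n\geq3$ atoms, however deeply they nest contractions. The same holds for arbitrary postulates about a single transition. Without these restrictions, exactly three variables are needed (Theorem~\ref{thm:exact}).
\item A proof that \cite{SKB} already says all that its format can say. Every postulate in that format which holds for lexicographic contraction over all finite signatures follows from the AGM postulates, the postulates (IC1) and (IC2) of \cite{SKB}, and our convention on vacuous inputs (Proposition~\ref{prop:complete}).
\end{itemize}

Sections~\ref{sec:background} and~\ref{sec:contraction} fix the framework. Section~\ref{sec:char} presents the characterization. Sections~\ref{sec:contractional} and~\ref{sec:single} construct the operators behind the lower bounds, Section~\ref{sec:exact} combines the results, and Section~\ref{sec:conclusion} concludes.

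\section{Background on Worlds and Preorders}\label{sec:background}

We use propositional logic over a signature $\Sigma$ with $n$ atoms. The set of worlds is $\Omega$, its size is $N=2^n$, and $\M{\cdot}$ and $\Cn$ denote models and deductive closure.

Let $\leq$ be a total preorder on a finite set $W$. Its equivalence classes are its \emph{levels}. We display it as $L_0<L_1<\cdots$ and call $L_0$ the \emph{bottom}. A non-empty set is \emph{flat} if it lies within one level. For $S\subseteq W$ and $w\in W$ let
\[
r_S(w)=\text{the number of levels strictly below $w$ that meet $S$},
\qquad S_i=\{w\in S\mid r_S(w)=i\}.
\]
Thus $S_0=\min(S,\leq),S_1,S_2,\dots$ are the levels of the restriction of $\leq$ to $S$, followed by empty sets.

If $\pi\colon W\to\Omega$ is surjective, the \emph{projection} $\leq^\pi$ compares two worlds by comparing their lowest preimages. For all $S\subseteq\Omega$ we then have
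\begin{equation}\label{eq:proj}
\min(S,\leq^\pi)=\pi\bigl(\min(\pi^{-1}S,\leq)\bigr).
\end{equation}

\section{Contraction and Epistemic States}\label{sec:contraction}

An operator $\div$ acts on a set of epistemic states and maps a state $\Psi$ and a formula $\alpha$ to a state $\Psi\div\alpha$. Each state has a deductively closed belief set $\Bel(\Psi)$, with models $\M{\Psi}$. As in \cite{SKB}, states are abstract, and every consistent belief set belongs to some state. We assume throughout that all belief sets of states are consistent, and that equivalent inputs yield the same state, as in \cite{CGMW}.

\subsection{AGM Contraction and Contractionals}

We use AGM contraction only through the following representation, which may serve as its definition.

\begin{proposition}[\cite{KPP}]
An operator $\div$ is an AGM contraction operator if and only if each state $\Psi$ can be assigned a total preorder $\leq_\Psi$ on $\Omega$ with bottom $\M{\Psi}$ such that, for all $\alpha$,
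\begin{equation}\label{eq:agm}
\M{\Psi\div\alpha}=\M{\Psi}\cup\min(\M{\neg\alpha},\leq_\Psi).
\end{equation}
\end{proposition}

Equation~\eqref{eq:agm} implies
\begin{equation}\label{eq:min}
\M{\Psi\div\alpha}\cap\M{\neg\alpha}=\min(\M{\neg\alpha},\leq_\Psi).
\end{equation}
Choosing $\neg\alpha$ with two models shows that $\leq_\Psi$ is unique.

A state accepts the \emph{contractional} $[\beta\mid\alpha]$ if $\beta\in\Bel(\Psi\div\alpha)$. We write $X=_\alpha Y$ for $\Cn(X\cup\{\alpha\})=\Cn(Y\cup\{\alpha\})$. The first two iteration postulates of \cite{SKB} are:
\begin{description}
\item[\normalfont(IC1)] if $\neg\alpha\models\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_\alpha\Bel(\Psi\div\beta)$
\item[\normalfont(IC2)] if $\alpha\models\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$
\end{description}

\begin{proposition}[{\cite[Section~7.3]{SKB}}]\label{prop:ic}
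Fix an AGM contraction operator, $\Psi$ and $\alpha$. Then \textup{(IC1)} holds for all $\beta$ if and only if $\leq_\Psi$ and $\leq_{\Psi\div\alpha}$ agree on $\M{\alpha}$. Likewise, \textup{(IC2)} holds for all $\beta$ if and only if they agree on $\M{\neg\alpha}$.
\end{proposition}

Indeed, agreement gives the postulates by \eqref{eq:agm} and \eqref{eq:min}, and the converse is \eqref{eq:min} for $\neg\beta$ with two models.

\subsection{Lexicographic Contraction}

Let $\leq$ be a total preorder on $W$, let $A\subseteq W$ and $B=W\setminus A$. We call $A$ and $B$ the two \emph{sides}. The set $A$ is \emph{proper} if it contains the bottom and $B\neq\emptyset$. Define
\[
\lex(\leq,A)=\begin{cases}
A_0\cup B_0<A_1\cup B_1<A_2\cup B_2<\cdots&\text{if $A$ is proper,}\\
\leq&\text{otherwise.}
\end{cases}
\]
In both cases the order within each side is preserved, and the new bottom is the old bottom together with $\min(B,\leq)$. A formula $\alpha$ is \emph{proper for $\Psi$} if $\alpha\in\Bel(\Psi)$ and $\not\models\alpha$, that is, if $\M{\alpha}$ is proper for $\leq_\Psi$.

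\begin{definition}[Lexicographic contraction]
An AGM contraction operator is \emph{lexicographic} if ${\leq_{\Psi\div\alpha}}=\lex(\leq_\Psi,\M{\alpha})$ for all $\Psi$ and $\alpha$. By $\divL$ we denote the lexicographic operator whose states are the total preorders on $\Omega$.
\end{definition}

The merging rule is that of \cite{NGOP,NGO,RNO}, in the form given in \cite{BC}. It contradicts \eqref{eq:agm} when $\alpha$ is consistent and $\neg\alpha$ is believed, so vacuous inputs need a convention. We let them change nothing. Section~\ref{sec:exact} explains what happens if they are left unconstrained.

\begin{example}\label{ex:lex}
Let $\leq_\Psi$ be $K<\{w_1\}<\dots<\{w_5\}$ and let $\M{\alpha}=K\cup\{w_1,w_2\}$. Lexicographic contraction by $\alpha$ yields $K\cup\{w_3\}<\{w_1,w_4\}<\{w_2,w_5\}$.
\end{example}

\subsection{Formats of Postulates}

\begin{definition}[Postulates]
Let $t,t_1,t_2,\dots$ range over Boolean combinations of formula variables $x_1,\dots,x_k$, and let $\Psi$ be a single state variable. A \emph{state term of depth $d\geq0$} is an expression $\sigma=\Psi\div t_1\div\dots\div t_d$. \emph{Belief terms} are given by
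\[
X,Y::=\Bel(\sigma)\ \mid\ X\cap Y\ \mid\ \Cn(X\cup\{t\})\ \mid\ \Cn(t).
\]
A \emph{postulate with $k$ variables} is a Boolean combination of statements $\models t$, $t\in X$ and $X\subseteq Y$. It is
\begin{itemize}
\item \emph{contractional} if it contains no term of the last kind, $\Cn(t)$;
\item \emph{two-step} if all its state terms have depth at most two;
\item \emph{single-transition} if it is two-step and its state terms of depth two all have the same first input $t_1$.
\end{itemize}
An \emph{instance} assigns a state to $\Psi$ and formulas to the variables. An operator \emph{satisfies} a postulate if all instances are true. A set of postulates \emph{characterizes lexicographic contraction over $\Sigma$} if the AGM contraction operators over $\Sigma$ that satisfy it are exactly the lexicographic ones.
\end{definition}

Contractional postulates can express acceptance of contractionals, the relations $=_t$, and inclusions between belief sets and their intersections. Every syntactic iteration postulate for contraction in \cite{SKB}, including those taken from \cite{KPP} and \cite{RNO}, is both contractional and single-transition.

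What $\Cn(t)$ adds is the ability to say that an agent believes \emph{at most} $t$. Such statements are familiar, and one occurs in the definition of trivial contraction in \cite[Section~8]{SKB}.

\section{Syntactic Characterization of Lexicographic Contraction}\label{sec:char}

Lexicographic contraction counts levels, while a postulate has no numbers. We therefore fix only the second level of the new order directly. All higher levels are obtained by induction, from a postulate that limits the effect of a small change of the input.

\subsection{The Postulates}

For consistent $\beta$ and $\gamma$, write $\beta\preceq_\Psi\gamma$ if $\Psi$ does not accept $[\neg\beta\mid\neg\beta\land\neg\gamma]$. This is the dual of epistemic entrenchment \cite{GM}. By \eqref{eq:agm}, it holds if and only if the minimal models of $\beta$ are at least as low in $\leq_\Psi$ as those of $\gamma$. Its strict and symmetric parts are $\prec_\Psi$ and $\approx_\Psi$.

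Call $\varphi$ \emph{flat in $\Psi$} if it is consistent and $\Bel(\Psi\div\neg\varphi)\subseteq\Cn(\varphi)$. By \eqref{eq:min}, this holds if and only if $\M{\varphi}$ is flat in $\leq_\Psi$. With these abbreviations, we propose the following two-step postulates.

\begin{description}
\item[\normalfont\Vac] if $\alpha$ is not proper for $\Psi$, then $\Bel(\Psi\div\alpha\div\beta)=\Bel(\Psi\div\beta)$

\emph{Explanation:} A vacuous contraction does not affect the next one. By \eqref{eq:agm} and \eqref{eq:min}, this is equivalent to ${\leq_{\Psi\div\alpha}}={\leq_\Psi}$ for such $\alpha$.

\item[\normalfont\Sec] if $\alpha$ is proper for $\Psi$ and $\Bel(\Psi\div\alpha)=\Cn(\beta)$, then
\[
\Bel(\Psi\div\alpha\div\beta)=\Bel(\Psi\div\alpha)\cap\Bel(\Psi\div(\alpha\lor\beta))\cap\Bel(\Psi\div(\neg\alpha\lor\beta))
\]
\emph{Explanation:} If the agent gives up $\alpha$, and then the conjunction of her remaining beliefs, she admits the next best alternatives on both sides of $\alpha$.

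\item[\normalfont\Stab] Let $\chi$ stand for $\alpha$ or for $\neg\alpha$, which gives two postulates, and let $\alpha'$ abbreviate $\neg(\alpha\leftrightarrow\varphi)$. If
\begin{itemize}
\item[(a)] $\alpha$ and $\alpha'$ are proper for $\Psi$, $\varphi$ is flat in $\Psi$, and $\varphi\models\chi$;
\item[(b)] $\beta,\gamma,\delta,\varepsilon$ are consistent, $\beta\models\chi\land\neg\varphi$, $\ \gamma\models\neg\chi$, and $\delta\lor\varepsilon\models\neg\chi\lor\varphi$;
\item[(c)] either (c1) $\delta\prec_\Psi\varepsilon\prec_\Psi\gamma$, or (c2) $\delta\prec_\Psi\gamma$, $\ \varepsilon\models\neg\chi$ and $\varepsilon\approx_\Psi\varphi\lor\gamma$;
\end{itemize}
then $\beta\preceq_{\Psi\div\alpha'}\delta$ implies $\beta\preceq_{\Psi\div\alpha}\gamma$.

\emph{Explanation:} The input $\alpha'$ arises from $\alpha$ by moving some equally plausible worlds, the models of $\varphi$, away from the side of $\beta$. Undoing this move costs $\beta$ at most two steps relative to the other side (c1). It costs at most one step if the moved worlds form no new level of the other side below $\gamma$ (c2).
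\end{description}

The equation in \Sec\ is one case of the factoring principle of Nayak, Goebel and Orgun \cite{NGO}. Requiring such an equation for suitably firm beliefs is also the idea of the strong-belief condition in \cite{BC}. Here it is required for only one $\beta$, up to equivalence, and \Stab\ replaces all other cases.

\begin{proposition}\label{prop:sec}
An AGM contraction operator satisfies \Sec\ if and only if, for all $\Psi$ and all $\alpha$ proper for $\Psi$, the level of $\leq_{\Psi\div\alpha}$ directly above the bottom is $A_1\cup B_1$. Here $A=\M{\alpha}$, $B=\M{\neg\alpha}$, the indices refer to $\leq_\Psi$, and a missing level counts as empty.
\end{proposition}
\begin{proof}
The premise says $\M{\beta}=A_0\cup B_0$. By \eqref{eq:agm}, the models of the left-hand side are $A_0\cup B_0$ together with the level in question. The three belief sets on the right have the models $A_0\cup B_0$, $A_0\cup B_1$ and $A_0\cup A_1$, and the models of their intersection are the union of these sets.
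\end{proof}

\begin{example}
We derive the tie between $w_2$ and $w_5$ in Example~\ref{ex:lex}, identifying worlds with formulas. For $\varphi=w_1$, postulate \Sec\ ties $w_2$ with $w_3$ in $\Psi\div\alpha'$. Case (c1), with the chain $w_3<_\Psi w_4<_\Psi w_5$, gives $w_2\leq_{\Psi\div\alpha}w_5$. For $\varphi=w_4$, postulate \Sec\ ties $w_5$ with $w_1$ in $\Psi\div\alpha'$. Case (c2), with $\delta=w_1$ and $\gamma=\varepsilon=w_2$, gives $w_5\leq_{\Psi\div\alpha}w_2$.
\end{example}

\subsection{Characterization Theorem}

\begin{theorem}\label{thm:char}
Over every finite signature, an AGM contraction operator is lexicographic if and only if it satisfies \textup{(IC1)}, \textup{(IC2)}, \Vac, \Sec\ and \Stab.
\end{theorem}
\begin{proof}
Fix $\Psi$. All ranks $r_S$ and sets $S_i$ refer to $\leq_\Psi$.

\smallskip\noindent\emph{From lexicographic contraction to the postulates.}
By Propositions~\ref{prop:ic} and~\ref{prop:sec} and the explanation of \Vac, only \Stab\ remains. Assume (a)--(c) and put
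\[
S=\M{\chi},\qquad T=\M{\neg\chi},\qquad F=\M{\varphi},\qquad S'=S\setminus F,\qquad T'=T\cup F.
\]
The sides of $\alpha$ are $S,T$, and those of $\alpha'$ are $S',T'$. Let $b,c,d,e$ be $\leq_\Psi$-minimal models of $\beta,\gamma,\delta,\varepsilon$. By (b), we have $b\in S'$, $c\in T$ and $d,e\in T'$. Since $F$ is flat,
\[
r_S(b)\leq r_{S'}(b)+1\qquad\text{and}\qquad r_{T'}(c)\leq r_T(c)+1.
\]
In case (c1), the chain $d<_\Psi e<_\Psi c$ gives $r_{T'}(d)+2\leq r_{T'}(c)\leq r_T(c)+1$. In case (c2), either $F$ is not strictly below $c$, or its level contains $e\in T$. Hence $r_{T'}(d)+1\leq r_{T'}(c)=r_T(c)$. In both cases $r_{T'}(d)+1\leq r_T(c)$.

A contraction does not change the minimal elements of a set that lies within one side. So $\beta\preceq_{\Psi\div\alpha'}\delta$ means $r_{S'}(b)\leq r_{T'}(d)$. It follows that $r_S(b)\leq r_{T'}(d)+1\leq r_T(c)$, which means $\beta\preceq_{\Psi\div\alpha}\gamma$.

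\smallskip\noindent\emph{From the postulates to lexicographic contraction.}
Inputs that are not proper are handled by \Vac. We prove the following by induction on $i$:
\begin{quote}
$(\ast_i)$ For every $\alpha$ proper for $\Psi$, with sides $S,T$ taken in either order, all $b\in S_i$ and $c\in T_i$ satisfy $b\leq_{\Psi\div\alpha}c$.
\end{quote}
Equation~\eqref{eq:agm} gives $(\ast_0)$, and Proposition~\ref{prop:sec} gives $(\ast_1)$.

Let $i\geq2$. Put $F=S_1$, choose $\varphi$ with $\M{\varphi}=F$, let $\chi\in\{\alpha,\neg\alpha\}$ have the models $S$, and define $S',T'$ as above. The set $F$ is flat and disjoint from $S_0\cup T_0$. Hence $\alpha'$ is true on $\M{\Psi}$ and false at the minimal models of $\neg\alpha$, so it is proper and (a) holds.

We have $r_{S'}(b)=i-1$ and $r_{T'}(c)\in\{i,i+1\}$. Choose $d\in T'_{i-1}$. Then $d<_\Psi c$, and $(\ast_{i-1})$ applied to $\alpha'$ gives $b\leq_{\Psi\div\alpha'}d$. We apply \Stab\ to the formulas $\beta,\gamma,\delta,\varepsilon$ whose only models are $b,c,d,e$, where $e$ is chosen as follows.
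\begin{itemize}
\item If $r_{T'}(c)=i+1$, take $e\in T'_i$. Then (c1) holds.
\item If $r_{T'}(c)=i$ and $F$ is strictly below $c$, then the level of $F$ meets $T$, because $r_T(c)=i$. Take $e\in T$ in this level. Then (c2) holds.
\item If $F$ is not strictly below $c$, take $e=c$. Then (c2) holds.
\end{itemize}
Condition (b) holds in each case, so $b\leq_{\Psi\div\alpha}c$. This proves $(\ast_i)$.

Using $(\ast_i)$ for both orders of the sides, together with Proposition~\ref{prop:ic}, we see that each non-empty set $S_i\cup T_i$ is flat in $\leq_{\Psi\div\alpha}$. If $i<j$ and, say, $T_j\neq\emptyset$, then $T_i$ is non-empty and stays strictly below $T_j$ by Proposition~\ref{prop:ic}. Thus ${\leq_{\Psi\div\alpha}}=\lex(\leq_\Psi,\M{\alpha})$.
\end{proof}

\begin{corollary}\label{cor:three}
There is a finite set of two-step postulates with three variables that characterizes lexicographic contraction over every finite signature.
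\end{corollary}
\begin{proof}
All postulates in Theorem~\ref{thm:char} other than \Stab\ have two variables. Replace \Stab\ by all results of substituting Boolean combinations of $x_1,x_2,x_3$ for its six variables. Up to equivalence there are finitely many, and lexicographic operators satisfy them.

The converse direction of the theorem uses only instances whose formulas define unions of blocks of one partition. This partition arises from $S',F,T$ by splitting off at most four singletons, so it has at most seven blocks. Label the blocks by distinct elements of $\{0,1\}^3$, and let $x_j$ define the union of the blocks whose $j$-th bit is $1$. Every union of blocks is then defined by a Boolean combination of $x_1,x_2,x_3$, so all required instances remain available.
\end{proof}

\section{Limits of Contractional Postulates}\label{sec:contractional}

We now show that the terms $\Cn(t)$ cannot be avoided. It is known from the static setting that conditional beliefs do not register additional, less plausible copies of a world; see \cite{ABDJ}. Lexicographic contraction, however, counts the levels that such copies occupy.

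\subsection{Cells and Traces}

Consider an instance that assigns $\alpha_1,\dots,\alpha_k$ to the variables. For $e\in\{0,1\}^k$, the \emph{cell} $C_e$ is the set of worlds at which these formulas have the truth values $e$. The \emph{trace} of a state term is the set of all $e$ such that $C_e$ contains a model of the state that the term denotes.

\begin{proposition}\label{prop:trace}
Take two instances of a contractional postulate, each for an AGM contraction operator that satisfies \textup{(IC1)} and \textup{(IC2)}. The operators and signatures may differ. Suppose that the non-empty cells have the same indices in both instances, and that each state term of the postulate has the same trace in both. Then the instances have the same truth value.
\end{proposition}
\begin{proof}
In either instance let $D_e=\min(C_e,\leq_\Psi)$. Every input defines a union of cells. By Proposition~\ref{prop:ic}, $D_e$ is therefore the set of minimal worlds of $C_e$ in every state $\Phi$ denoted by a state term. Since $\M{\Phi}$ is the bottom of $\leq_\Phi$, it is the union of the $D_e$ with $e$ in the trace.

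We have $\M{X\cap Y}=\M{X}\cup\M{Y}$ and $\M{\Cn(X\cup\{t\})}=\M{X}\cap\M{t}$. By induction, each belief term $X$ of the postulate satisfies $\M{X}=\bigcup_{e\in I(X)}D_e$, where $I(X)$ is a set of indices of non-empty cells that is the same in both instances. Now $X\subseteq Y$ holds if and only if $I(Y)\subseteq I(X)$. The statement $t\in X$ holds if and only if $t$ is true at all $e\in I(X)$. Finally, $\models t$ holds if and only if $t$ is true at the indices of all non-empty cells.
\end{proof}

\subsection{An Operator with One Hidden World}

\begin{theorem}\label{thm:hidden}
Over $n\geq3$ atoms, there is an AGM contraction operator that is not lexicographic but satisfies
\begin{itemize}
\item[\textup{(i)}] every contractional postulate with at most $n-1$ variables that $\divL$ satisfies over $n$ atoms, and
\item[\textup{(ii)}] every contractional postulate that $\divL$ satisfies over $n+1$ atoms.
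\end{itemize}
\end{theorem}
\begin{proof}
\emph{Construction.}
Choose distinct $p,q,s\in\Omega$ and put $K=\Omega\setminus\{p,q,s\}$. Since $N\geq8$, we have $|K|>N/2$. Let $W=\Omega\cup\{h\}$ with a new element $h$. Let $\pi\colon W\to\Omega$ fix $\Omega$ pointwise and map $h$ into $K$.

There are two kinds of states. The first are the total preorders on $\Omega$, on which $\div$ acts as $\divL$. The second are the total preorders $\Psi$ on $W$ whose bottom has more than $N/2$ elements. For these, $\M{\Psi}$ is the image of the bottom under $\pi$, and
\[
\Psi\div\alpha=\lex(\Psi,\pi^{-1}\M{\alpha}).
\]
This is again a state of the second kind, because bottoms only grow. By \eqref{eq:proj}, the assignment ${\leq_\Psi}=\Psi^\pi$ satisfies \eqref{eq:agm}. It preserves the order within each side, because $\lex$ does. Hence $\div$ is an AGM contraction operator that satisfies (IC1) and (IC2).

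\smallskip\noindent\emph{The operator is not lexicographic.}
Let $\Psi$ be $K<\{h\}<\{p\}<\{q\}<\{s\}$ and let $\M{\alpha}=K\cup\{p\}$. Then $\Psi\div\alpha$ is $K\cup\{q\}<\{h,s\}<\{p\}$, so $s<_{\Psi\div\alpha}p$. But $\leq_\Psi$ is $K<\{p\}<\{q\}<\{s\}$, and $\lex(\leq_\Psi,\M{\alpha})$ ties $p$ with $s$.

\smallskip\noindent\emph{The postulates hold.}
Fix an instance. Its state is a preorder on a set $V$, which is $\Omega$ or $W$. If $V=W$, pull the cells back along $\pi$. This affects neither their non-emptiness nor the traces.

Call two distinct elements \emph{twins} if they lie in the bottom and in the same cell. Deleting one of two twins changes neither which unions of cells are proper nor which levels meet a given union of cells. Hence the deletion commutes with $\lex(\cdot,A)$ for every union $A$ of cells. Moreover, twins remain twins under these operations. Deleting or adding a twin therefore preserves all traces and the indices of the non-empty cells.

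For (i), nothing has to be shown if $V=\Omega$. If $V=W$, there are at most $2^{n-1}=N/2$ cells and more than $N/2$ bottom elements. So there are twins, and deleting one leaves $2^n$ elements. For (ii), add twins of a bottom element until there are $2^{n+1}$ elements.

Identify the resulting set with the worlds over $n$, respectively $n+1$, atoms, and choose formulas that have the resulting cells. This is an instance for $\divL$, and it is true by assumption. By Proposition~\ref{prop:trace}, the original instance is true.
\end{proof}

\begin{corollary}
For $n\geq3$, no set of contractional postulates, finite or infinite, characterizes lexicographic contraction over both $n$ and $n+1$ atoms.
\end{corollary}

The states in this construction carry more information than their preorders, as the framework permits. For two-step postulates this is not needed. Take the state $\Psi$ used above to violate the merging rule, and alter $\divL$ only at $\Psi^\pi$, by setting $\Psi^\pi\div\alpha=(\Psi\div\alpha)^\pi$ for all $\alpha$. By \eqref{eq:agm}, the truth of a two-step postulate at a state depends only on the preorders of that state and of its immediate successors. So this operator on total preorders is not lexicographic and satisfies all two-step postulates in (i) and (ii).

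\subsection{Completeness of (IC1) and (IC2) for Their Format}

With more hidden worlds, lexicographic contraction can imitate any single proper contraction that preserves the order within both sides.

\begin{proposition}\label{prop:complete}
Suppose that $\divL$ satisfies a contractional single-transition postulate over every finite signature. Then so does every AGM contraction operator that satisfies \textup{(IC1)}, \textup{(IC2)} and \Vac.
\end{proposition}
\begin{proof}
Fix an instance for such an operator. Let $\alpha$ be the common first input of the terms of depth two, or $\top$ if there are none, and let $A=\M{\alpha}$. It suffices to find a set $W$ whose size is a power of two, a surjection $\pi\colon W\to\Omega$ and a total preorder $\sqsubseteq$ on $W$ with
\[
{\sqsubseteq^\pi}={\leq_\Psi}\qquad\text{and}\qquad\lex(\sqsubseteq,\pi^{-1}A)^\pi={\leq_{\Psi\div\alpha}}.
\]
Pulling back the formulas then yields an instance for $\divL$. By \eqref{eq:proj} and \eqref{eq:agm}, the terms $\Psi$, $\Psi\div t$ and $\Psi\div\alpha\div t$ keep their traces, so Proposition~\ref{prop:trace} applies.

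If $\alpha$ is not proper, take $W=\Omega$, the identity map and $\leq_\Psi$, and use \Vac. Otherwise, treat each side $S$ as follows, with indices referring to $\leq_\Psi$. By \eqref{eq:agm} and Proposition~\ref{prop:ic}, the non-empty sets $S_i$ lie in levels of $\leq_{\Psi\div\alpha}$ with numbers $0=\rho_0<\rho_1<\cdots$. For each such $i\geq1$, insert $\rho_i-\rho_{i-1}-1$ new singleton levels into the gap of $\leq_\Psi$ directly below the level of $S_i$. Let $\pi$ map the new elements into $S_0$ and fix $\Omega$. After treating both sides, add copies of a bottom world to the bottom until the size is a power of two.

Every new element is at least as high as its image and lies on the same side. So each world is a lowest preimage of itself, both before and after applying $\lex$. This gives the first equation. The set $\pi^{-1}A$ is proper, and in $\sqsubseteq$ each $w\in S_i$ has rank
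\[
r_{\pi^{-1}S}(w)=i+\sum_{l=1}^{i}(\rho_l-\rho_{l-1}-1)=\rho_i.
\]
This gives the second equation.
\end{proof}

In particular, natural contraction satisfies every postulate in the format of \cite{SKB} that holds for lexicographic contraction over all finite signatures.

\section{Limits of Single Transitions and of Two Variables}\label{sec:single}

Next, we allow the terms $\Cn(t)$ and show that they do not suffice. The operator below differs from $\divL$ at one state, on one input, and in one pair of worlds.

\begin{theorem}\label{thm:single}
Over $n\geq3$ atoms, there is an AGM contraction operator on total preorders that is not lexicographic but satisfies
\begin{itemize}
\item[\textup{(i)}] every single-transition postulate with at most $n-1$ variables that $\divL$ satisfies over $n$ atoms, and
\item[\textup{(ii)}] every postulate with at most two variables that $\divL$ satisfies over $n$ atoms.
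\end{itemize}
\end{theorem}
\begin{proof}
\emph{Construction.}
We identify inputs with their sets of models. Let $m=N/2-1\geq3$, let $P$ be the linear order
\[
a_0<a_1<\dots<a_m<b_0<b_1<\dots<b_m
\]
on $\Omega$, and let $A^*=\{a_0,\dots,a_m\}$. Let $\div$ agree with $\divL$, except that $P\div A^*$ is
\[
\{a_0,b_0\}<\dots<\{a_{m-1},b_{m-1}\}<\{a_m\}<\{b_m\}.
\]
This is an AGM contraction operator that satisfies (IC1), (IC2) and \Vac. It is not lexicographic, because $a_m$ and $b_m$ are not tied.

Fix an instance, at a state $\Psi$, of a postulate as in (i) or (ii). It suffices to find a starting state from which $\divL$, with the same formulas, gives every state term of the postulate the same belief set. If $\Psi\neq P$, then $\Psi$ itself works. Indeed, $P$ is never reached from another state, since a proper contraction produces a bottom with at least two worlds. So let $\Psi=P$. In both (i) and (ii) there are at most $m+1$ cells.

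\smallskip\noindent\emph{Leaders.}
Call the $P$-least world of a non-empty cell its \emph{leader}. By Proposition~\ref{prop:ic}, each leader stays the unique minimum of its cell in all states denoted by state terms. So the order on the leaders in such a state determines its belief set and, by \eqref{eq:agm}, the belief set after one further contraction. The same is true for $\divL$ started at any linear order with the same leaders.

Suppose first that $A^*$ is not a union of cells, or that one of $a_m,b_m$ is not a leader. Put $Q=P$. Then $\lex(Q,A)$ and $P\div A$ agree on the leaders for every union $A$ of cells.

Otherwise, $a_0,b_0,a_m,b_m$ are leaders, and there are at most $m-3$ further leaders. Hence, for some $j\in\{1,\dots,m-1\}$, neither $a_j$ nor $b_j$ is a leader. Obtain the linear order $Q$ from $P$ by placing $b_j$ directly below $b_m$ and $a_j$ at the top. Only non-leaders have been moved, and none downwards, so $Q$ has the same leaders in the same order.

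In $\lex(Q,A^*)$, the worlds $a_l$ and $b_l$ share level $l$ if $l<j$, and level $l-1$ if $j<l<m$. The world $a_m$ has level $m-1$, and $b_m$ has level $m$. Thus $\lex(Q,A^*)$ and $P\div A^*$ agree on the leaders.

\smallskip\noindent\emph{Proof of \textup{(i)}.}
If the terms of depth two have first input $A^*$, start $\divL$ at $Q$. Otherwise start it at $P$. In either case the orders on the leaders agree before and after that first input, so all belief sets in the postulate agree.

\smallskip\noindent\emph{Proof of \textup{(ii)}.}
Now there are at most four cells. We claim that $\lex(Q,A)$ and $P\div A$ agree on the leaders for every union $A$ of cells. Only the second case above needs an argument. There, the cells must be
\[
C=\{a_0,\dots,a_{m-1}\},\qquad\{a_m\},\qquad D=\{b_0,\dots,b_{m-1}\},\qquad\{b_m\}.
\]
The claim is clear if $A$ is not proper, and it was shown for $A=A^*$. If $A$ is proper and one side is a single cell, then the leaders outside the new bottom all lie on the other side and keep their order. There remain $A=C\cup D$ and $A=C\cup\{b_m\}$. For both, the leaders outside the new bottom are $b_0$ and $b_m$. In $P$ as well as in $Q$, the one in $A$ has rank at least $m-1\geq2$ within its side, and the other has rank $1$ within its side. This proves the claim.

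Follow any sequence of inputs that are unions of cells, with $\div$ from $P$ and with $\divL$ from $Q$. Inputs that are not proper change nothing. By the claim, the orders on the leaders agree after the first proper contraction. By \eqref{eq:agm}, the bottoms agree after the second one, and they then contain at least three leaders. From then on at most one leader is outside the bottom. So the bottom determines the order on the leaders, which in turn determines the next bottom. Hence all belief sets agree.
\end{proof}

This proof reproduces the formulas and belief sets themselves. The theorem therefore remains true if postulates may impose arbitrary conditions on these, such as conditions on numbers of models.

\section{The Exact Number of Variables}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $\Sigma$ have $n\geq3$ atoms. For each format below, the table gives the least $k$ such that some set of postulates of that format, each with at most $k$ variables, characterizes lexicographic contraction over $\Sigma$. Each value is attained by a finite set.
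\begin{center}\upshape
\begin{tabular}{lc}
\toprule
Format & Least $k$\\
\midrule
arbitrary postulates & $3$\\
two-step postulates & $3$\\
contractional postulates, of any depth & $n$\\
single-transition postulates & $n$\\
contractional single-transition postulates, as in \cite{SKB} & $n$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
Every characterizing set is satisfied by $\divL$, so Theorems~\ref{thm:hidden} and~\ref{thm:single} give the lower bounds. Corollary~\ref{cor:three} gives the upper bound in the first two rows.

For the other rows, let $c_e$ be the complete conjunction over $x_1,\dots,x_n$ that corresponds to $e\in\{0,1\}^n$, and let $t_A=\bigvee_{e\in A}c_e$. For every total preorder $\sqsubseteq$ on $\{0,1\}^n$ and every $A\subseteq\{0,1\}^n$, take the following postulate:
\begin{quote}
If all $c_e$ are consistent, and $c_e\preceq_\Psi c_f$ holds exactly for $e\sqsubseteq f$, then $c_e\preceq_{\Psi\div t_A}c_f$ holds exactly for $(e,f)\in\lex(\sqsubseteq,A)$.
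\end{quote}
These finitely many postulates are contractional and single-transition. Over $\Sigma$, the premise forces each $c_e$ to have exactly one model, so lexicographic operators satisfy them. Conversely, assigning the atoms of $\Sigma$ to the variables yields the definition of a lexicographic operator.
\end{proof}

Thus, in the restricted formats, no characterization uses fewer variables than the one that lists the whole transition table. A finite characterization that works over all signatures must contain a postulate that is not contractional, and a postulate that is not single-transition.

Theorems~\ref{thm:char} and~\ref{thm:exact} carry over if the merging rule is required for proper inputs and the new preorder is left unconstrained for the others. For the upper bounds, drop \Vac\ and restrict (IC1), (IC2) and the postulates of the last proof to proper inputs. The lower bounds are unchanged, because both counterexamples violate the merging rule at a proper input.

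\section{Conclusion and Future Work}\label{sec:conclusion}

Lexicographic contraction has a finite characterization by postulates on two-step contractions, without ranks, revision or nested quantifiers. For our notion of postulate, this answers the question left by Ramachandran, Nayak and Orgun. The contractional approach of Sauerwald, Kern-Isberner and Beierle covers natural and moderate contraction, but it cannot cover the third strategy uniformly in the signature. Over $n\geq3$ atoms it needs exactly $n$ variables, where three suffice in general.

Two questions remain. First, our lower bound for contractional postulates of arbitrary depth uses states that are not determined by their preorders. For operators on total preorders we have proved it only for two-step postulates, and we do not know whether deeper contractional postulates help there. Second, it would be interesting to know whether a postulate like \Stab\ leads to a two-step characterization of the STQ-lex contraction of Booth and Chandler \cite{BC}.

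\end{document}
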